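# A Sharp Fold-Size Threshold for MPEC-LICQ in Bilevel Hyperparameter Optimization for Support Vector Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** MPEC-LICQ is generic among mathematical programs with equilibrium constraints (MPECs), but an MPEC built from cross-validation is special, because its folds reuse the same data. In this paper, we determine for which numbers of folds MPEC-LICQ holds at all feasible points with $C>0$ in the bilevel model for L1-loss support vector classification. Let $N$ generic points in dimension $o(\log N)$ be split at random into folds of size $m$, and let their smallest average hinge loss $\widehat R$ stay away from $0$ and $1$. We prove a sharp threshold at $m=\log N/\log\bigl(1/(1-\widehat R)\bigr)$. Below it, with probability tending to one, even the Guignard constraint qualification fails at some feasible point. Above it, MPEC-LICQ holds throughout with probability tending to one, and we find the exact exponent of the failure probability. For independent samples from a positive continuous density, we also obtain the limiting probability in the critical window in closed form.

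## 1. Introduction

Selecting a hyperparameter by $T$-fold cross-validation is a bilevel problem with one lower-level problem per fold. Replacing these by their Karush–Kuhn–Tucker (KKT) conditions gives an MPEC [1,2]. For the regularization parameter $C$ of L1-loss support vector classification (SVC), such an MPEC was derived in [3] and solved by a relaxation method.

Much of MPEC theory rests on the tailored linear independence constraint qualification, MPEC-LICQ. It makes local minimizers S-stationary [4] and underlies the convergence analysis in [5]. Its usual justification is the theorem of Scholtes and Stöhr [6] that it holds at all feasible points of a generic MPEC. That theorem perturbs the constraints independently. It does not apply to cross-validation, where each data point occurs in $T-1$ lower-level problems.

Several works therefore study constraint qualifications for these models directly. Coniglio et al. [7] treated MPEC-LICQ for kernel SVC. The closest work is that of Li, Li and Zemkoho [8] on the model of [3]. They showed that MPEC-LICQ coincides with the tightened Mangasarian–Fromovitz condition MPEC-MFCQ-T, that it fails when two complementarity pairs are biactive, and that it holds under further conditions when at most one is. They also remarked that biactive pairs should be rare at a given feasible point. For a cardinality-constrained regression model, Červinka [9] proved that KKT conditions are generically necessary under cross-validation with large enough blocks.

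The results of [8] concern one feasible point at a time and do not involve the number of folds. We ask a global question: *how many folds can be used before MPEC-LICQ is lost somewhere on the feasible set?* To our knowledge, this has not been studied.

We answer it in three steps. First, we show that for generic data there is only one mechanism of failure, and that it destroys S-stationarity as a necessary condition (Theorem 3.1). Second, we prove a sharp threshold for the fold size, which requires no statistical model for the data (Theorem 4.2). Third, for independent samples, we compute the limit law at the threshold (Theorem 5.1). The last two are the main results.

Three classical ideas are used. Deleting points outside the margin does not change the classifier, which is the basis of leave-one-out bounds [10]. The fraction of support vectors is related to the hinge loss; see [11,12] for results of this kind. Finally, one of our estimates adapts the double sampling argument of [13], with the enlarged second sample of [14].

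Section 2 introduces the model and its regularization path. Section 3 locates the points where MPEC-LICQ fails. Sections 4 and 5 contain the threshold and the limit law, and Section 6 concludes. The longer proofs are in the appendices.

**Notations.** We write $[k]=\{1,\dots,k\}$, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. The norm $\|\cdot\|$ is Euclidean, and $\Phi_n(k)=\sum_{i=0}^n\binom ki$. The letters $c,c'$ denote positive constants that may change between occurrences.

## 2. The MPEC and the Regularization Path

Let $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i\in[N]$, be the data, and put $b_i=y_ix_i$. The set $[N]$ is partitioned into $T\ge2$ folds $\mathcal V_1,\dots,\mathcal V_T$ of size $m=N/T$. The training set of fold $t$ is $\mathcal N_t=[N]\setminus\mathcal V_t$. With the abbreviation $w^t=\sum_{i\in\mathcal N_t}\alpha_i^tb_i$, the MPEC of [3,8] is

$$
\begin{aligned}
\min_{v=(C,\zeta,z,\alpha,\xi)}\ \ &\frac1N\sum_{i=1}^N\zeta_i\\
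\text{s.t.}\quad &0\le\zeta_i\perp b_i^\top w^t+z_i\ge0, && 0\le z_i\perp 1-\zeta_i\ge0, && i\in\mathcal V_t,\ t\in[T],\\
&0\le\alpha_i^t\perp b_i^\top w^t-1+\xi_i^t\ge0, && 0\le\xi_i^t\perp C-\alpha_i^t\ge0, && i\in\mathcal N_t,\ t\in[T].
\end{aligned}
\tag{BHO-SVM}
$$

It has $d=2NT+1$ variables and $d-1$ complementarity pairs. At $C=0$ all classifiers vanish, so **we consider only feasible points with $C>0$**. Unlike [8], we allow validation points to lie on the separating hyperplane.

**Definition 2.1.** At a feasible point $v$, a member of a complementarity pair is *active* if it vanishes, and a pair is *biactive* if both members do. MPEC-LICQ holds at $v$ if the gradients of the active members are linearly independent. The point $v$ is *S-stationary* for an objective $f$ if $\nabla f(v)$ is a linear combination of these gradients whose coefficients are nonnegative on the biactive pairs.

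For nonempty $S\subseteq[N]$ and $C>0$, consider the training problem

$$
\min_w\ \tfrac12\|w\|^2+C\sum_{i\in S}(1-b_i^\top w)_+ . \tag{$\mathrm P(S,C)$}
$$

Its unique solution $w$ is characterized by the existence of multipliers $\alpha_i\in[0,C]$ with

$$
w=\sum_{i\in S}\alpha_ib_i,\qquad \alpha_i=C\ \text{ if }b_i^\top w<1,\qquad \alpha_i=0\ \text{ if }b_i^\top w>1. \tag{1}
$$

At a feasible point of (BHO-SVM), $(w^t,\alpha^t)$ satisfies (1) for $S=\mathcal N_t$. Moreover $\xi_i^t=(1-b_i^\top w^t)_+$, and $z_i=(b_i^\top w^t)_-$ for $i\in\mathcal V_t$.

For almost all data, no $n+1$ of the $b_i$ lie on a hyperplane $\{b: b^\top w=1\}$, any $n$ or fewer are linearly independent, and $\sum_{i=1}^Nb_i\ne0$. We call this *general position*. The multipliers in (1) are then unique. Since they are locally bounded and (1) is a closed condition, they are continuous in $C$.

Put $E=\{i\in S:0<\alpha_i<C\}$ and $U=\{i\in S:\alpha_i=C\}$. Let $s_U=\sum_{i\in U}b_i$, let $\Pi_E$ be the orthogonal projector onto $\{b_i:i\in E\}^\perp$, and let $u_E$ be the vector in $\operatorname{span}\{b_i:i\in E\}$ with $b_i^\top u_E=1$ for all $i\in E$. Then (1) gives

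$$
w=u_E+C\,\Pi_Es_U. \tag{2}
$$

**Definition 2.2.** For $\mathrm P(S,C)$, an index $j\in S$ is *degenerate* if $b_j^\top w=1$ and $\alpha_j\in\{0,C\}$. An index $j\in[N]\setminus S$ is a *tie* if $b_j^\top w=0$. An *event* is a degenerate index or a tie. The *support* is the set $\{i\in S:b_i^\top w\le1\}$.

**Lemma 2.3.** *Outside a proper algebraic subset of $\mathbb R^{n\times N}$, the data are in general position and the following statements hold.*

*(i) Only finitely many problems $\mathrm P(S,C)$ have an event. Each has at most one event $j$, and $b_j^\top\Pi_Es_U\neq0$.*

*(ii) If $\mathrm P(S,C)$ and $\mathrm P(S',C)$ both have an event, then they have the same support.*

The proof is in Appendix A. We call such data *generic*.

Let $w(C)$ solve the problem $\mathrm P([N],C)$ on the full data, and let

$$O(C)=\{i\in[N]:b_i^\top w(C)>1\}$$

be the set of points outside the margin. We call $C$ a *breakpoint* if $\mathrm P([N],C)$ has a degenerate index. By continuity, $E$, $U$ and $O(C)$ are constant between breakpoints. Fold $t$ is *free* at $C$ if $\mathcal V_t\subseteq O(C)$.

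## 3. Where MPEC-LICQ Fails

Let $k(C)$ be the number of free folds if $C$ is a breakpoint, and let $k(C)=0$ otherwise.

**Theorem 3.1.** *Let the data be generic, and let $v$ be feasible for (BHO-SVM) with $C>0$. The number of active gradients at $v$ exceeds their rank by exactly $(k(C)-1)_+$. Moreover, the following are equivalent:*

*(i) MPEC-LICQ holds at $v$;*

*(ii) $v$ is S-stationary for every smooth objective that has a local minimum at $v$ over the feasible set;*

*(iii) $k(C)\le1$.*

The proof is in Appendix B.

**Remark 1.** Statement (ii) is the Guignard constraint qualification for (BHO-SVM) viewed as a nonlinear program [15,16]. It concerns the feasible set, and not the particular objective of (BHO-SVM). By [8, Theorem 4.1], the three statements are also equivalent to MPEC-MFCQ-T. Thus the threshold below applies to all three constraint qualifications.

**Example 3.2.** Let $n=m=1$, $T=3$ and $0<b_1<b_2<b_3$. At $C=1/b_1^2$ we have $w(C)=1/b_1$ and $\alpha_1=C$, and the second and third folds are free. The pair $0\le\xi_1^t\perp C-\alpha_1^t\ge0$ is biactive for both $t=2$ and $t=3$. Hence MPEC-LICQ fails on an open set of data.

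The frequency of this phenomenon is governed by

$$
q=\frac1N\max\{|O(C)|:C\text{ is a breakpoint}\},\qquad 
\widehat R=\min_w\frac1N\sum_{i=1}^N(1-b_i^\top w)_+ .
$$

The second quantity is the value of a linear program, and it nearly determines the first.

**Proposition 3.3.** *For generic data, breakpoints exist and $1-\widehat R-n/N\le q\le1-\widehat R$.*

*Proof.* Write $w=w(C)$ and $\xi_i=(1-b_i^\top w)_+$. By (1), $\|w\|^2=\sum_i\alpha_i(1-\xi_i)=\sum_i\alpha_i-C\sum_i\xi_i$. Therefore

$$
|U|\le\frac1C\sum_i\alpha_i=\frac{\|w\|^2}{C}+\sum_i\xi_i\le N-|O(C)|. \tag{3}
$$

Since $\sum_i\xi_i\ge N\widehat R$, this gives the upper bound on $q$.

Let $\bar w$ attain $\widehat R$. Comparing the objective values of $w$ and $\bar w$ gives $\|w\|\le\|\bar w\|$ and $\sum_i\xi_i\le N\widehat R+\|\bar w\|^2/(2C)$. For small $C$ we have $U=[N]$. Without a breakpoint, $w(C)=C\sum_ib_i$ would hold for all $C$, contradicting boundedness.

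Let $C_*$ be the last breakpoint. The set $U$ is constant on $(C_*,\infty)$, and letting $C\to\infty$ in (3) gives $|U|\le N\widehat R$. By continuity, every $i$ with $b_i^\top w(C_*)<1$ belongs to this set. At most $n$ further indices have $b_i^\top w(C_*)=1$. Hence $|O(C_*)|\ge N-N\widehat R-n$. ∎

We call a partition *singular* if MPEC-LICQ fails at some feasible point with $C>0$. By Theorem 3.1, this happens exactly when two folds are free at a common breakpoint.

**Corollary 3.4.** *For generic data, the following hold.*

*(i) A singular partition exists if and only if $q\ge2/T$. In particular, there is none if $T=2$ or $T<2/(1-\widehat R)$.*

*(ii) Every partition is singular if $T\ge N\widehat R+n+2$. For data with $\widehat R=0$, this reads $T\ge n+2$.*

*Proof.* Two folds fit into $O(C)$ if and only if $|O(C)|\ge2m$, and $q<1$. This gives (i). At a breakpoint attaining $q$, at most $N\widehat R+n$ folds are not free, which gives (ii). ∎

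When $\widehat R$ is a constant in $(0,1)$, these two bounds leave open almost the whole range of $T$. In that range the answer depends on the partition.

## 4. The Threshold for Random Folds

Fix generic data and choose the partition uniformly at random. Let $p_{\mathrm{sing}}$ be the probability that it is singular. Let $K$ be the number of breakpoints, and put $p_k=\binom{qN}{k}/\binom Nk$.

**Theorem 4.1.** *Suppose that $q>0$, and let $M=Tp_m$. The following bounds hold.*

*(i) $p_{\mathrm{sing}}\ge\binom T2p_{2m}(1-2M/3)$. If $M>1$, then $p_{\mathrm{sing}}\ge1-M/(M-1)^2$.*

*(ii) $p_{\mathrm{sing}}\le e\,TK\,q^{2m-1}$.*

*(iii) For every $\varepsilon\in(0,1]$, with $k=\lceil2m/(\varepsilon q)\rceil$,*

$$p_{\mathrm{sing}}\le\binom T2\,e\,(2m+1)\,\Phi_n(k)\,\bigl((1+\varepsilon)q\bigr)^{2m}.$$

The proof is in Appendix C. A plain union bound over breakpoints would lose a factor $K$ against the lower bound, which would change the constant in the threshold. In (ii) the loss is only of order $K/T$. In (iii) it depends on neither $K$ nor $N$.

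**Theorem 4.2.** *Consider a sequence of generic data sets with $N\to\infty$ and with $q$ bounded away from $0$ and $1$. Let*

$$
m^*=\frac{\log N}{\log(1/q)},\qquad\text{and suppose that}\quad \frac m{m^*}\to\gamma\in[0,\infty].
$$

*(i) If $\gamma<1$, then $p_{\mathrm{sing}}\to1$.*

*(ii) Let $\gamma>1$, and assume either (a) $n=o(\log N)$ or (b) $K\le N^{1+o(1)}$. Then*

$$\frac{\log p_{\mathrm{sing}}}{\log N}\to-2(\gamma-1),\qquad\text{and in particular } p_{\mathrm{sing}}\to0.$$

*If $n=o(N)$, then $q$ may be replaced by $1-\widehat R$ throughout.*

*Proof.* First let $\gamma<\infty$. Then $m=O(\log N)$ and $T=N^{1+o(1)}$. Since $(q-k/N)^k\le p_k\le q^k$ for $k\le qN$, we have

$$M=N^{1-\gamma+o(1)},\qquad p_{2m}=N^{-2\gamma+o(1)}.$$

Theorem 4.1(i) now gives part (i). For $1<\gamma<\infty$, it also gives $p_{\mathrm{sing}}\ge N^{2-2\gamma+o(1)}$.

For the upper bound, let $1<\gamma\le\infty$. Under (b), Theorem 4.1(ii) gives $p_{\mathrm{sing}}\le N^{2+o(1)}q^{2m}$. Under (a), we have $n=o(m)$. For fixed $\varepsilon$, the number $k$ in Theorem 4.1(iii) is of order $m$, so $\Phi_n(k)\le(ek/n)^n=e^{o(m)}$. Hence

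$$p_{\mathrm{sing}}\le N^2\bigl((1+\varepsilon)q\bigr)^{2m}e^{o(m)}$$

for every $\varepsilon\in(0,1]$. In both cases $\limsup\log p_{\mathrm{sing}}/\log N\le2-2\gamma$. The last assertion follows from Proposition 3.3. ∎

**Remark 2.** Condition (a) needs no information about the path, and condition (b) needs none about the dimension. Hastie et al. [17] observed a number of breakpoints proportional to $N$ in experiments with SVC. In the worst case, however, SVC paths can be exponentially long [18].

**Remark 3.** Under the hypotheses of Theorem 4.2, leave-one-out cross-validation lies below the threshold. By Theorem 3.1, its rank deficiency reaches $qN-1$.

For fixed $T$, counting the sets $O(C)$ as in Appendix C gives

$$p_{2m}\le p_{\mathrm{sing}}\le\binom T2\Phi_n(N)\,p_{2m}.$$

If $n=o(N)$, then $\Phi_n(N)=e^{o(N)}$. Thus, when $\widehat R$ stays away from $0$, five-fold and ten-fold partitions are singular only with exponentially small probability.

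## 5. The Limit Law in the Critical Window

In this section $n$ and the partition into consecutive folds are fixed, and $b_1,\dots,b_N$ are independent copies of a random vector $b$.

**Assumption A.** $\mathbb Eb\ne0$, and $b$ has a continuous density $\rho$ with $0<\rho(b)\le c(1+\|b\|)^{-n-3}$ on $\mathbb R^n$.

This covers all nondegenerate Gaussian mixtures with nonzero mean. Define

$$L(w)=\mathbb E(1-b^\top w)_+,\qquad R=\min_wL(w),\qquad q_0=1-R.$$

For $w\neq0$, let $\sigma_w$ be the measure on the hyperplane $\Sigma_w=\{b:b^\top w=1\}$ that has density $\rho/\|w\|$ with respect to $(n-1)$-dimensional volume. Put $\mathcal H(w)=\int bb^\top d\sigma_w$.

We show in Appendix D that $L$ has a unique minimizer $w_0\ne0$, that $\mathcal H(w_0)$ is positive definite, and that $0<q_0<1$. Set

$$
h=\mathcal H(w_0)^{-1}w_0,\qquad \kappa=\frac1{\|w_0\|^2}\int(b^\top h)_-\,d\sigma_{w_0}. \tag{4}
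$$

**Theorem 5.1.** *Let Assumption A hold, and let $m,T\to\infty$ with $Tq_0^m\to\mu\in(0,\infty)$. Then the probability that MPEC-LICQ holds at every feasible point of (BHO-SVM) with $C>0$ converges to*

$$
F(\mu,\kappa)=e^{-(1+\kappa)\mu}\left(1+\sum_{k=1}^\infty\frac{\kappa^{k-1}(1+\kappa)^k\,\mu^k}{k!\,\prod_{i=1}^{k-1}(i+\kappa)}\right),
$$

*where empty products and $0^0$ equal $1$.*

The proof is in Appendix D.

**Remark 4.** The hypothesis places $m$ within a bounded distance of $(\log N-\log\log N)/\log(1/q_0)$. Since $F(\mu,\kappa)$ runs from $1$ to $0$ as $\mu$ runs over $(0,\infty)$, the transition takes place over a bounded range of fold sizes.

**Remark 5.** The number of free folds at $C=\infty$ is asymptotically Poisson with mean $\mu$. Considering only this value of $C$ would suggest the limit $F(\mu,0)=e^{-\mu}(1+\mu)$. This is correct exactly when $\kappa=0$.

Because $\rho>0$, we have $\kappa=0$ if and only if $h$ is parallel to $w_0$. By symmetry, this holds for isotropic Gaussian $b$. Otherwise the margin hyperplane rotates as $C$ decreases, and further folds become free. The limit is then the strictly smaller Bessel-type expression

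$$F(\mu,\kappa)=e^{-(1+\kappa)\mu}\,{}_0F_1\bigl(;\kappa;\kappa(1+\kappa)\mu\bigr).$$

## 6. Conclusions

We have shown that the validity of MPEC-LICQ on the feasible set of (BHO-SVM) is controlled by the fold size and by the optimal hinge loss. The transition occurs at a logarithmic fold size, with an explicit constant and an explicit limit law. It is also the transition for S-stationarity to be necessary for all smooth objectives.

Part (i) of Theorem 4.2 holds in every dimension. We have not determined the threshold when both the dimension is at least logarithmic and the path is much longer than linear. Models with several hyperparameters are another natural subject for further work.

## Appendix A. Proof of Lemma 2.3

A *pattern* is a tuple $\pi=(E,U,j,\ell)$ in which $E,U\subseteq[N]$ are disjoint, $E\cup U\neq\emptyset$, $|E|\le n$, $j\notin E$ and $\ell\in\{0,1\}$, with $j\notin U$ if $\ell=0$. Define the rational functions of the data

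$$a_\pi=\ell-b_j^\top u_E,\qquad g_\pi=b_j^\top\Pi_Es_U.$$

An event $j$ of $\mathrm P(S,C)$ determines a pattern, with $\ell=1$ for a degenerate index and $\ell=0$ for a tie. Here $E\cup U\ne\emptyset$, since otherwise $w=0$ and (1) would give $U=S$. By (2),

$$Cg_\pi=a_\pi. \tag{5}$$

Call $\pi$ *proper* if neither $a_\pi$ nor $g_\pi$ vanishes identically. In that case $|E|<n$ and $U\neq\emptyset$, and we put $c_\pi=a_\pi/g_\pi$.

We require general position. We also require that each of the finitely many functions $a_\pi$, $g_\pi$ and $c_\pi-c_{\pi'}$ be nonzero at the data, unless it vanishes identically. These requirements exclude only a subset of a proper algebraic set.

**Step 1: events have proper patterns.** The function $a_\pi$ vanishes identically only if $\ell=0$ and $E=\emptyset$. Then $g_\pi=b_j^\top s_U\neq0$, which contradicts (5). Hence $a_\pi\ne0$, so $g_\pi\neq0$ and $C=c_\pi$. In particular, only finitely many problems have an event.

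**Step 2: $c_\pi$ determines the support.** Let $S_\pi=E\cup U\cup\{j\}$ if $\ell=1$, and $S_\pi=E\cup U$ if $\ell=0$. We claim that, for proper $\pi$, the function $c_\pi$ is invariant under all scalings $b_i\mapsto rb_i$, $r>0$, if and only if $i\notin S_\pi$.

If $i\notin S_\pi$, then either $b_i$ does not occur in $c_\pi$, or $i=j$ and $\ell=0$, in which case the factor $r$ cancels. For $i\in S_\pi$ there are three cases.

- Let $i\in E$. Then $g_\pi$ is unchanged. We have $u_E=\sum_{i'\in E}b_{i'}^*$, where $(b_{i'}^*)$ is the dual basis in the span of $(b_{i'})_{i'\in E}$. Thus $a_\pi$ changes by $(1-1/r)\,b_j^\top b_i^*\not\equiv0$.
- Let $i\in U\setminus\{j\}$. Then $a_\pi$ is unchanged, and $g_\pi$ changes by $(r-1)\,b_j^\top\Pi_Eb_i\not\equiv0$.
- Let $i=j$ and $\ell=1$. Then $a_\pi\to1$ and $g_\pi\to0$ as $r\to0$.

This proves the claim. Consequently, $c_\pi\equiv c_{\pi'}$ implies $S_\pi=S_{\pi'}$.

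**Step 3: a problem has at most one event.** Suppose that $j\ne j'$ are events of $\mathrm P(S,C)$. Their patterns $\pi,\pi'$ share $E$ and $U$. Since $c_\pi=C=c_{\pi'}$ at the data, we have $c_\pi\equiv c_{\pi'}$.

If $j\notin U$, then $c_{\pi'}$ does not involve $b_j$. But $c_\pi$ does. For $\ell=1$ this follows from Step 2. For $\ell=0$, the function $c_\pi$ is a ratio of two linear forms in $b_j$ with the nonzero orthogonal coefficient vectors $-u_E$ and $\Pi_Es_U$. This is a contradiction, and the case $j'\notin U$ is symmetric.

If $j,j'\in U$, replace $(b_j,b_{j'})$ by $(rb_j,\ b_{j'}+(1-r)b_j)$. This leaves $s_U$ unchanged, and $|c_\pi|\to\infty$ as $r\to0$. The denominator of $c_{\pi'}$ tends to $(b_j+b_{j'})^\top\Pi_Es_U$. This is not identically zero, as one sees by taking all $b_i$, $i\in U$, equal to one vector with $\Pi_Eb_i\ne0$. Hence $c_{\pi'}$ stays bounded for suitable data, again a contradiction. This proves (i).

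By Step 3, the support of a problem with an event is exactly $S_\pi$. If two problems have events at the same $C$, then $c_\pi\equiv c_{\pi'}$, and Step 2 gives (ii). ∎

## Appendix B. Proof of Theorem 3.1

Let $\nu$ be the number of folds $t$ for which $\mathrm P(\mathcal N_t,C)$ has an event.

**Step 1: the rank deficiency is $(\nu-1)_+$.** Suppose that a tie $i$ has $0<\zeta_i<1$. Then no active gradient involves $\zeta_i$, and we may add $\nabla\zeta_i$ to the family without changing the deficiency. After doing so, select $d-1$ gradients by taking the following functions in each fold:

- $\xi_i^t$ and $b_i^\top w^t-1+\xi_i^t$, for $i\in E$;
- $C-\alpha_i^t$ and $b_i^\top w^t-1+\xi_i^t$, for $i\in U$;
- $\alpha_i^t$ and $\xi_i^t$, for the other $i\in\mathcal N_t$;
- $1-\zeta_i$ and $b_i^\top w^t+z_i$, for $i\in\mathcal V_t$ with $b_i^\top w^t<0$;
- $z_i$ and one of $\zeta_i,\ 1-\zeta_i$ whose gradient is in the family, for the other $i\in\mathcal V_t$.

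Let $\Delta$ be a direction orthogonal to the selected gradients. Since the $b_i$, $i\in E$, are linearly independent, $\Delta$ is uniquely determined by its component $\Delta C$, and

$$\Delta w^t=\Delta C\;\Pi_Es_U.$$

Thus the selected gradients are linearly independent, and their orthogonal complement is a line.

One further gradient remains for each event $j$. It belongs to $b_j^\top w^t-1+\xi_j^t$ if $j$ is degenerate with $\alpha_j^t=0$, to $\xi_j^t$ if $j$ is degenerate with $\alpha_j^t=C$, and to $b_j^\top w^t+z_j$ if $j$ is a tie. Its product with $\Delta$ is $\pm\Delta C\;b_j^\top\Pi_Es_U$, which is nonzero for $\Delta\neq0$ by Lemma 2.3(i). Hence the $d-1+\nu$ gradients have rank $d-1+\min(\nu,1)$.

**Step 2: $(\nu-1)_+=(k(C)-1)_+$.** A free fold has the same solution and multipliers as the full problem, by (1). At a breakpoint, every free fold therefore has an event. Thus $\nu\ge k(C)$.

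Conversely, let two folds $s\ne t$ have events. By Lemma 2.3(ii), they have a common support $S\subseteq\mathcal N_s\cap\mathcal N_t$. By (1), both $w^s$ and $w^t$ solve $\mathrm P(S,C)$, so $w^s=w^t=:w$. Every $i\notin S$ lies in $\mathcal N_s$ or in $\mathcal N_t$, and hence satisfies $b_i^\top w>1$.

It follows that $w=w(C)$ and that both folds are free. In particular, their events are not ties, so $C$ is a breakpoint. Thus $\nu=k(C)$ whenever $\nu\ge2$. This proves the rank formula and the equivalence of (i) and (iii).

**Step 3: S-stationarity.** The implication (i)⇒(ii) is the theorem of Scheel and Scholtes [4]. Suppose that $k(C)\ge2$, and let $s,t$ be free folds. By Step 2, no fold has a tie at $C$. Hence, for $C'$ near $C$, there is exactly one feasible point $v(C')$, and it is continuous in $C'$.

Let $\phi_s$ and $\phi_t$ be the sums of the two members of the biactive pair in folds $s$ and $t$. Both folds remain free near $C$, so $\phi_s(v(C'))=\phi_t(v(C'))$. Since breakpoints are isolated, this value is positive for $C'\neq C$ near $C$. Therefore $v$ is a strict local minimizer of the affine objective

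$$f=2\phi_s-\phi_t.$$

Put $v^\pm=v(C\pm\varepsilon)$ for a small $\varepsilon>0$. Let $\Delta$ agree with $v^++v^--2v$ in the variables of fold $t$ and vanish in all other variables, including $C$. For an active member $\chi$ of another fold, $\nabla\chi^\top\Delta=0$. For an active member $\chi$ of fold $t$, we have

$$\nabla\chi^\top\Delta=\chi(v^+)+\chi(v^-),$$

because $\chi$ is affine and the $C$-component of $v^++v^--2v$ is zero. This number is nonnegative for the biactive pair. It is zero for the other active members, whose partners stay positive near $v$.

S-stationarity would thus imply $\nabla f^\top\Delta\ge0$. However, $\nabla f^\top\Delta=-\phi_t(v^+)-\phi_t(v^-)<0$. Hence (ii) fails. ∎

## Appendix C. Proof of Theorem 4.1

**(i)** Fix a breakpoint that attains $q$, and let $Z$ be the number of folds that are free there. Then $p_{\mathrm{sing}}\ge\mathbb P(Z\ge2)$ and $\mathbb E\binom Zr=\binom Trp_{rm}$. The product formula for $p_k$ shows that $p_{k+l}\le p_kp_l$.

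The first bound follows by taking expectations in $\mathbb 1\{Z\ge2\}\ge\binom Z2-2\binom Z3$. Also $\mathbb EZ=M$ and $\operatorname{Var}Z\le M$, so Chebyshev's inequality gives the second bound.

For (ii) and (iii), let $D$ be the union of two fixed folds. It is a uniformly random subset of $[N]$ of size $2m$. Let $\mathcal A$ be the event that $D\subseteq O(C)$ for some breakpoint $C$. By Theorem 3.1, $p_{\mathrm{sing}}\le\binom T2\mathbb P(\mathcal A)$.

**(ii)** Suppose that $D\subseteq O(C)$. The set $O(\cdot)$ is empty for small arguments, so there is a largest $C'\in(0,C)$ with $D\not\subseteq O(C')$. By continuity, $\alpha_i=0$ and $b_i^\top w(C')\ge1$ at $C'$ for all $i\in D$. Hence every element of $D\setminus O(C')$ is degenerate.

Thus $C'$ is a breakpoint, its unique degenerate index $j$ lies in $D$, and $D\setminus\{j\}\subseteq O(C')$. For a given breakpoint $C'$, this has probability at most

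$$\frac{2m}N\left(\frac{qN}{N-1}\right)^{2m-1}\le\frac{2e}T\,q^{2m-1}.$$

Summing over the $K$ breakpoints and the $\binom T2$ pairs of folds proves (ii).

**(iii)** Any $k$ hyperplanes divide $\mathbb R^n$ into at most $\Phi_n(k)$ open cells. Replacing $w$ by $(1-\delta)w$ for a small $\delta>0$ preserves the set $\{i:b_i^\top w>1\}$ and moves $w$ off all hyperplanes $b_i^\top w=1$. Therefore the sets $O(C)$ have at most $\Phi_n(k)$ distinct traces on any $k$ indices.

If $k>N$, a union bound gives $\mathbb P(\mathcal A)\le\Phi_n(N)q^{2m}$, which suffices. Otherwise $2m<k\le N$, and we enlarge $D$ to a set $D'$ of size $k$ by adding uniformly random indices.

Condition on a set $D$ for which $\mathcal A$ occurs, and choose a breakpoint $C$ with $D\subseteq O(C)$. The expected number of added indices in $O(C)$ is

$$(k-2m)\,\frac{|O(C)|-2m}{N-2m}\le kq.$$

By Markov's inequality, with conditional probability at least $1/(2m+1)$,

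$$
|D'\cap O(C)|\le2m+\Bigl(1+\frac1{2m}\Bigr)kq\le\theta k,\qquad \theta:=(1+\varepsilon)\Bigl(1+\frac1{2m}\Bigr)q.
$$

Now condition on $D'$ instead. Then $D$ is uniform among the subsets of $D'$ of size $2m$. It lies in a given trace of size at most $\theta k$ with probability at most $\theta^{2m}$. Hence

$$\frac{\mathbb P(\mathcal A)}{2m+1}\le\Phi_n(k)\,\theta^{2m}\le e\,\Phi_n(k)\bigl((1+\varepsilon)q\bigr)^{2m}.\qquad∎$$

## Appendix D. Proof of Theorem 5.1

The data are almost surely generic, so Theorem 3.1 applies. Assumption A gives $\mathbb E\|b\|^2<\infty$. We first compute the mass that crosses a moving margin.

**Lemma D.1.** *Let $w\ne0$, let $\psi:\mathbb R^n\to\mathbb R$ be Lipschitz, and let $\varphi$ be the constant $1$ or a coordinate function. As $\delta\to0$,*

$$
\mathbb E\Bigl[\varphi(b)\bigl(\mathbb 1\{b^\top w+\delta\psi(b)>1\}-\mathbb 1\{b^\top w>1\}\bigr)\Bigr]=\delta\int\varphi\psi\,d\sigma_w+o(\delta).
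$$

*The left side is $O(|\delta|)$ uniformly for $w$ in a compact set that does not contain $0$.*

*Proof.* Write $b=b'+rw/\|w\|^2$ with $b'\in\Sigma_w$. Then $b^\top w=1+r$, and the volume element is $db'\,dr/\|w\|$. For small $\delta$, the function $r\mapsto r+\delta\psi(b)$ is increasing. Its zero is $r_\delta=-\delta\psi(b')(1+O(\delta))$. The left side therefore equals

$$\frac1{\|w\|}\int_{\Sigma_w}\int_{r_\delta}^0\varphi\rho\;dr\,db'.$$

After division by $|\delta|$, the inner integral is bounded in absolute value by $c(1+\|b'_\perp\|)^{-n-1}$, where $b'_\perp$ is the component of $b'$ orthogonal to $w$. The constant is uniform on the stated compact sets. Both claims follow, the first by dominated convergence. ∎

**Step 1: the population path.** Let $Q(w)=\mathbb P(b^\top w>1)$, and note that $\nabla L(w)=-\mathbb E[b\,\mathbb 1\{b^\top w<1\}]$. The matrix $\mathcal H(w)$ is continuous in $w\ne0$ by dominated convergence, and it is positive definite because $\rho>0$. Lemma D.1 with linear $\psi$ gives, for $w\neq0$,

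$$\nabla^2L(w)=\mathcal H(w),\qquad\nabla Q(w)=\int b\,d\sigma_w=\mathcal H(w)w.$$

Since $\rho>0$, the function $L$ is coercive, and $\nabla L(0)=-\mathbb Eb\ne0$. For each $\lambda\ge0$, the function $L+\frac\lambda2\|\cdot\|^2$ thus has a unique minimizer $w_\lambda\ne0$. By the implicit function theorem, $w_\lambda$ is continuously differentiable in $\lambda$. With $\mathcal H=\mathcal H(w_\lambda)$,

$$
\frac{dw_\lambda}{d\lambda}=-(\mathcal H+\lambda I)^{-1}w_\lambda,\qquad
\frac{d}{d\lambda}Q(w_\lambda)=-w_\lambda^\top\mathcal H(\mathcal H+\lambda I)^{-1}w_\lambda<0. \tag{6}
$$

At $\lambda=0$ these derivatives are $-h$ and $-\|w_0\|^2$. The identity $w_0^\top\nabla L(w_0)=0$ gives $R=\mathbb P(b^\top w_0<1)$. Hence $Q(w_0)=q_0\in(0,1)$. Finally, $\int b^\top h\,d\sigma_{w_0}=w_0^\top\mathcal H(w_0)h=\|w_0\|^2$, so (4) gives

$$\int(b^\top h)_+\,d\sigma_{w_0}=(1+\kappa)\|w_0\|^2. \tag{7}$$

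**Step 2: the empirical path.** Let $\widehat L(w)=N^{-1}\sum_i(1-b_i^\top w)_+$. Write $\widehat w_\lambda=w(C)$ for $\lambda=1/(NC)$, so that $\widehat w_\lambda$ minimizes $\widehat L+\frac\lambda2\|\cdot\|^2$.

Choose $\Lambda$ with $\mathbb P(\|b\|^2>\Lambda/2)\le q_0/2$. For $\lambda>\Lambda$, comparison with $w=0$ gives $\|\widehat w_\lambda\|^2\le2/\Lambda$. A fold that is free at such a $\lambda$ consists of points with $\|b_i\|^2>\Lambda/2$. The probability that such a fold exists is at most $T(q_0/2)^m\to0$.

Next, $N$ grows exponentially in $m$. On a fixed ball, take an $m^{-3}$-net with $O(m^{3n})$ points and apply Chebyshev's inequality at each of them. The functions $L$ and $\widehat L$ have the Lipschitz constants $\mathbb E\|b\|$ and $N^{-1}\sum_i\|b_i\|$. It follows that $\sup|\widehat L-L|=O_{\mathbb P}(m^{-3})$ on the ball.

Near the compact curve $\{w_\lambda:0\le\lambda\le\Lambda\}$ we have $\mathcal H\succeq cI$. On the sphere of radius $m^{-5/4}$ about $w_\lambda$, the function $L+\frac\lambda2\|\cdot\|^2$ therefore exceeds its minimum by at least $cm^{-5/2}$. By convexity, with probability tending to one,

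$$\sup_{0<\lambda\le\Lambda}\|\widehat w_\lambda-w_\lambda\|\le m^{-5/4}. \tag{8}$$

From now on we parametrize the path by $\tau>0$, where

$$\lambda(\tau)=\frac{q_0\,\tau}{m\|w_0\|^2}.$$

**Step 3: large $\tau$ can be neglected.** Assume (8), and suppose that a fold is free at some $\tau\in(k-1,k]$ with $\lambda(\tau)\le\Lambda$. Since $w_\lambda$ is Lipschitz on $[0,\Lambda+1]$, all points of that fold satisfy

$$b_i^\top w_{\lambda(k)}+c\|b_i\|/m>1.$$

By Lemma D.1 and (6), a given fold has this property with probability at most

$$\bigl(Q(w_{\lambda(k)})+c/m\bigr)^m\le q_0^m\,e^{c-c'k}.$$

Sum over all folds and over $k>\bar\tau$, where $\bar\tau$ is a fixed positive integer. Together with Step 2, this gives

$$\mathbb P(\text{some fold is free at some }\tau>\bar\tau)\le ce^{-c'\bar\tau}+o(1). \tag{9}$$

**Step 4: a Poisson limit on a grid.** Fix $\varepsilon>0$ with $1/\varepsilon$ an integer, and let $\mathcal G=\{\varepsilon,2\varepsilon,\dots,\bar\tau\}$. Put $c_1=1+q_0\|h\|/\|w_0\|^2$, and define

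$$
J_t^\pm=\Bigl\{\tau\in\mathcal G:\ b_i^\top\bigl(w_0-\lambda(\tau)h\bigr)\pm\frac{c_1\varepsilon}m\|b_i\|>1\ \text{ for all }i\in\mathcal V_t\Bigr\}.
$$

For either sign, these sets are independent and identically distributed over $t$.

Let $A\subseteq\mathcal G$ be nonempty. Apply Lemma D.1 at $w_0$ with $\delta=1/m$ and

$$\psi(b)=\min_{\tau\in A}\Bigl(-\frac{q_0\tau}{\|w_0\|^2}\,b^\top h\Bigr)\pm c_1\varepsilon\|b\|.$$

The minimum is attained at $\max A$ if $b^\top h>0$, and at $\min A$ if $b^\top h<0$. By (4) and (7),

$$
T\,\mathbb P(A\subseteq J_1^\pm)\to\mu^\pm\exp\bigl(\kappa\min A-(1+\kappa)\max A\bigr), \tag{10}
$$

where $\mu^\pm=\mu e^{\pm c_2\varepsilon}$ and $c_2=c_1q_0^{-1}\int\|b\|\,d\sigma_{w_0}$.

Let $\mathcal P_\mu$ be the following Poisson process of intervals $[a,a+\ell]$. The left endpoint $a$ has an intensity measure consisting of an atom of mass $\mu$ at $0$ and the density $\mu\kappa e^{-a}$ on $(0,\infty)$. The length $\ell$ is independent and exponential with rate $1+\kappa$. The total intensity is $(1+\kappa)\mu$. The intervals containing $[\tau,\tau']$ have intensity

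$$\mu e^{-(1+\kappa)\tau'}\Bigl(1+\int_0^\tau\kappa e^{\kappa a}\,da\Bigr)=\mu e^{\kappa\tau-(1+\kappa)\tau'}.$$

This matches (10). By inclusion–exclusion, $T\,\mathbb P(J_1^\pm=A)$ converges to the intensity of the intervals of $\mathcal P_{\mu^\pm}$ whose trace on $\mathcal G$ is $A$. The numbers of folds with $J_t^\pm=A$ are multinomial, so they converge jointly, over nonempty $A$, to independent Poisson variables. Consequently,

$$\mathbb P(\text{two of the sets }J_t^\pm\text{ meet})\to\Theta(\mu^\pm,\mathcal G), \tag{11}$$

where $\Theta(\mu,\mathcal G)$ is the probability that two intervals of $\mathcal P_\mu$ share a point of $\mathcal G$.

**Step 5: from the grid to the MPEC.** By (6) and (8), for large $m$,

$$\bigl\|\widehat w_{\lambda(\tau')}-\bigl(w_0-\lambda(\tau)h\bigr)\bigr\|\le c_1\varepsilon/m\qquad\text{for all }\tau\in\mathcal G,\ \tau'\in(\tau-\varepsilon,\tau].$$

Thus $\tau\in J_t^+$ if fold $t$ is free somewhere in $(\tau-\varepsilon,\tau]$. If $\tau\in J_t^-$, then fold $t$ is free throughout that cell.

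Each cell also contains a breakpoint, with probability tending to one. Indeed, by (8), the fraction of points outside the margin at a fixed $\tau>0$ lies between the empirical frequencies of the two events $b^\top w_{\lambda(\tau)}\pm m^{-5/4}\|b\|>1$. By Chebyshev's inequality, Lemma D.1 and (6), this fraction is

$$q_0(1-\tau/m)+o_{\mathbb P}(1/m).$$

Hence the sets of outside points at $\tau-\varepsilon/2$ and at $\tau$ differ, which forces a breakpoint between them.

Let $p$ be the probability that the partition is singular. Theorem 3.1, (9) and (11) now give

$$\Theta(\mu^-,\mathcal G)\le\liminf p\le\limsup p\le\Theta(\mu^+,\mathcal G)+ce^{-c'\bar\tau}.$$

Coupling the Poisson processes gives $|\Theta(\mu^\pm,\mathcal G)-\Theta(\mu,\mathcal G)|\le(1+\kappa)|\mu^\pm-\mu|$. Almost surely, $\mathcal P_\mu$ has finitely many intervals, and any two that meet overlap in positive length. Let $\varepsilon\to0$ and then $\bar\tau\to\infty$. It follows that $1-p$ converges to the probability that the intervals of $\mathcal P_\mu$ are pairwise disjoint.

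**Step 6: evaluation.** This probability equals $e^{-(1+\kappa)\mu}\sum_{k\ge0}V_k$. Here $V_0=1$, and $V_k$ is the product intensity of the $k$-tuples of disjoint intervals listed from left to right. Let $W_k(\tau)$ be the same quantity for tuples lying in $(\tau,\infty)$. Then $W_0=1$ and

$$W_k(\tau)=\int_\tau^\infty\mu\kappa e^{-a}\;\mathbb E\,W_{k-1}(a+\ell)\,da.$$

Since $\mathbb Ee^{-(k-1)\ell}=(1+\kappa)/(k+\kappa)$, induction gives

$$W_k(\tau)=\beta_k\mu^ke^{-k\tau},\qquad\beta_0=1,\qquad\beta_k=\frac{\kappa(1+\kappa)}{k(k+\kappa)}\,\beta_{k-1}.$$

Adding the tuples whose first interval starts at $0$, we obtain for $k\ge1$

$$
V_k=W_k(0)+\mu\,\mathbb E\,W_{k-1}(\ell)=\frac{1+\kappa}k\,\beta_{k-1}\mu^k=\frac{\kappa^{k-1}(1+\kappa)^k\mu^k}{k!\,\prod_{i=1}^{k-1}(i+\kappa)}.
$$

The limit is therefore $F(\mu,\kappa)$. ∎
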